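\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\carre}{\hfill$\blacksquare$}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ks}{K^{\mathrm{s}}_n}

\begin{document}

\title{A Critical Sensing Distance for $H_\infty$ Control of Long, String-Unstable Linearized Mixed Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the best disturbance attenuation that one connected and automated vehicle (CAV) can achieve by output feedback in a linearized platoon of $n$ vehicles, on a ring-road or an open-road, as $n\to\infty$. The heterogeneous human drivers have a limiting distribution that is string unstable on average. When their mean log-gain has a single peak frequency, we find an explicit critical fraction $\xi^*$ with the following property. Suppose that, apart from a fixed number of immediate followers, the CAV hears from none of the first $\xi n$ vehicles behind it, where $\xi>\xi^*$. Then no causal controller, linear or not, improves by more than a factor $1+O(\log^2 n/n)$ on a static high-gain law that holds one vehicle at constant speed. In contrast, one link to a vehicle at position $\xi n$, with $0<\xi<\xi^*$, lets a controller that knows the driver models improve on this law by a factor exponential in $n$. We also prove that a fixed communication range always falls in the first case if no driver exceeds twice the string-stability limit. For compact uncertainty sets of such drivers that contain a string-unstable one, the static law is asymptotically optimal for the fixed-range robust synthesis problem as well.
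\end{abstract}

\section{Introduction}

A small speed fluctuation can grow as it passes from one human-driven vehicle (HDV) to the next, until it becomes a stop-and-go wave. Field experiments show that a single CAV can remove such waves from a ring-road, and that it can do so by a very simple rule, namely driving at a steady speed whenever this is safe \cite{stern}. Much later work seeks to do better by adding communication links, driver models, and optimal control. This raises two questions. How much can these additions gain over steady driving? Which vehicles must the CAV listen to in order to gain it? We answer both for the $H_\infty$ performance of long linearized platoons.

\subsection{Literature Review}

Stabilization of a ring-road by one CAV was analyzed in \cite{cui,zheng} for identical drivers and in \cite{wang} for heterogeneous ones. The latter work also computes a suboptimal static controller for a prescribed communication topology. Our starting point is the paper of Mousavi, Bahrami, and Kouvelas \cite{mbk}. They show that the platoon is detectable from the CAV's own states, and they design nominal and robust dynamic $H_\infty$ controllers through linear matrix inequalities. Detectability then holds for every topology, so it cannot separate useful links from useless ones. The matrix inequalities are solved for one platoon at a time and do not show how the optimum depends on size or topology.

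The benefit of listening to vehicles behind the CAV is demonstrated in \cite{lcc,molnar}, through string-stability analysis and simulation of particular feedback laws. Bounds on the number of CAVs needed under a given class of local laws appear in \cite{taha}. For fully automated strings, lower bounds on disturbance amplification under local control are proved in \cite{seiler,middleton,farnam}, the first two by Bode-type integrals.

The closest phenomena are known outside traffic. Localized feedback in an extended system can produce transient amplification that is exponential in its length \cite{grigoriev}. In boundary-layer control, computations show that feedback performance deteriorates quickly as the sensor moves away from the actuator \cite{belson,nibourel}, in line with classical limitations due to delay \cite{freudenberg}. We are not aware of an earlier exact threshold for this distance, or of a proof that steady driving is asymptotically optimal among all causal controllers.

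\subsection{Contributions}

We keep the model, measurements, and performance output of \cite{mbk}. Let $g(\omega)$ be the mean log-gain of a driver, and let $g_\pm=\max(\pm g,0)$. Suppose that $g$ attains its maximum $\rho>0$ at a single frequency $\omega_0>0$. The critical fraction is
\[
\xi^*=\int_{\mathbb R}\frac{\rho-g_+(y)}{(y-\omega_0)^2}\,dy\Big/\int_{\mathbb R}\frac{g_-(y)}{(y-\omega_0)^2}\,dy .
\]
Our results, all for $n\to\infty$, are as follows.
\begin{itemize}
\item Suppose that the CAV hears from a fixed number of immediate followers and from nobody else up to position $\xi n$, where $\xi>\xi^*$. Then a static high-gain speed feedback is optimal up to a factor $1+O(\log^2n/n)$ (Theorem~\ref{T1}). This holds even if all remaining vehicles are connected, and even against nonlinear, time-varying controllers that know every driver's parameters.
\item One link at position $\xi n$, with $0<\xi<\xi^*$, permits an exponential improvement by a linear controller that uses the exact model (Theorem~\ref{T2}). Thus the threshold is sharp, and when $\xi^*<1$, one well-placed link is worth more than links to the entire rear of the platoon.
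\item Suppose that the communication range is fixed and no driver exceeds twice the string-stability limit. Then the first case always occurs. If the compact uncertainty set contains a string-unstable driver, the static law is also asymptotically optimal in the worst case over constant parameters (Theorem~\ref{T3}). This covers the whole parameter range simulated in \cite{mbk}.
\end{itemize}

Our tools are classical: Nehari's theorem, Bode's gain--phase relation, high-gain almost disturbance decoupling \cite{willems}, and the correction of a cutoff function by a Cauchy integral, as in corona constructions \cite{garnett}.

\subsection{Outline}

Section II gives the model and the problems. Section III proves a lower bound for all causal controllers. Sections IV and V treat known and uncertain parameters, respectively. Section VI gives an example, and Section VII concludes.

\section{Preliminaries}

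The Laplace variable is $\lambda$, and $RH_\infty$ denotes the proper, stable, real rational functions. Transfer functions act on $L_2(\mathbb R)$ as Fourier multipliers. We write $\|\cdot\|$ for Euclidean and induced norms, and $F^*$ for the conjugate transpose on the imaginary axis. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Define
\[
(\Lambda f)(\omega)=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{f(y)-f(\omega)}{(y-\omega)^2}\,dy .
\]

\begin{fact}[Nehari, see \cite{francis}]\label{nehari}
If $\Phi$ is real rational and bounded on the imaginary axis, then $\inf_{Q\in RH_\infty}\|\Phi-Q\|_\infty$ is the supremum of $|\langle\Phi f,h\rangle|$ over unit vectors $f\in L_2[0,\infty)$ and $h\in L_2(-\infty,0]$.
\end{fact}

\begin{fact}[Bode \cite{bode}]\label{bode}
Let $F$ be rational with no finite poles in $\mathrm{Re}\,\lambda\ge0$, and let $F(\ii\omega)\ne0$. Then
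\[
\frac{d}{d\omega}\arg F(\ii\omega)\le\big(\Lambda\log|F(\ii\,\cdot)|\big)(\omega),
\]
with equality if $F$ has no zeros in $\mathrm{Re}\,\lambda>0$.
\end{fact}

Indeed, for a factor $\lambda-\zeta$ the two sides are $-\mathrm{Re}\,\zeta/|\ii\omega-\zeta|^2$ and $|\mathrm{Re}\,\zeta|/|\ii\omega-\zeta|^2$.

\subsection{Modeling a Mixed Traffic System}

Vehicle $1$ is the CAV, and vehicle $k$ follows vehicle $k-1$. The spacing and velocity errors $s_k,v_k$ start from zero and satisfy
\begin{equation}\label{model}
\dot v_1=u+d_1,\qquad \dot s_k=v_{k-1}-v_k,\qquad
\dot v_k=\beta_{k1}s_k-\beta_{k2}v_k+\beta_{k3}v_{k-1}+d_k\quad(2\le k\le n).
\end{equation}
The vectors $\beta_k=(\beta_{k1},\beta_{k2},\beta_{k3})$ lie in a compact set $\cB\subset(0,\infty)^3$. On a ring-road, $\dot s_1=v_n-v_1$. The sum $\sum_ks_k$ is then conserved, and stability refers to the subspace where it is zero. On an open-road, $\dot s_1=u_0-v_1$, with a second input $u_0$. All controllers that we construct take $u_0=v_1$, so that $s_1=0$.

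The performance output $z$ lists $\gamma_ss_k$ and $\gamma_vv_k$ for all $k$, together with $\gamma_uu$ and, on an open-road, $\gamma_{u_0}u_0$. The weights are fixed and positive. The CAV measures $(s_k,v_k)$ for $k$ in a set $\cJ_n$ that contains $1$.

A \emph{controller} $K$ is any causal map from measurements to inputs that sends zero to zero and gives a unique closed-loop solution on each finite horizon. It may be nonlinear, time-varying, or infinite-dimensional. Put
\[
\Gamma(K)=\sup_{0\ne d\in L_2}\frac{\|z\|_2}{\|d\|_2},\qquad \gamma_n^*=\inf_K\Gamma(K).
\]

\textbf{Problem 1:} Determine for which sets $\cJ_n$ the optimum $\gamma_n^*$ is substantially below the gain obtained by steady driving.

\textbf{Problem 2:} Minimize the worst case of $\Gamma(K)$ over $\beta_2,\dots,\beta_n\in\cB$.

Let $D_k=\lambda^2+\beta_{k2}\lambda+\beta_{k1}$ and $G_k=G_{\beta_k}=(\beta_{k3}\lambda+\beta_{k1})/D_k$. Let $P_1=1$ and $P_k=G_2\cdots G_k$. Then (\ref{model}) gives
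\begin{equation}\label{tf}
v_k=P_kv_1+\sum_{j=2}^k\frac{P_k}{P_j}\frac{\lambda}{D_j}d_j,\qquad
s_k=E_kv_{k-1}-\frac{d_k}{D_k},\qquad E_k=\frac{\lambda+\beta_{k2}-\beta_{k3}}{D_k}.
\end{equation}
The functions $E_k$ and $1/D_k$ are uniformly bounded on the axis, and $s_1=-\sum_{k\ge2}s_k$ on a ring-road. This yields a simple estimate, valid at each frequency and for any subset of the disturbances:
\begin{equation}\label{size}
\text{if all maps $d_j\mapsto v_k$ and $d_j\mapsto u$ have modulus at most $M\ge1$, then $d\mapsto z$ has norm at most $Cn^2M$.}
\end{equation}

\subsection{Driver Populations and the Critical Distance}

For a probability measure $\mu$ on $\cB$, put
\[
g_\beta(\omega)=\log|G_\beta(\ii\omega)|,\qquad g=\int g_\beta\,d\mu(\beta),\qquad \rho=\max_\omega g(\omega).
\]
The function $g$ is even and real analytic, vanishes at $0$, and equals $-\log|\omega|+O(1)$ at infinity. If $\rho>0$, the set $\Omega$ of its positive maximizers is therefore finite. For $\omega_0\in\Omega$, define
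\begin{equation}\label{xi}
\xi(\omega_0)=\int_{\mathbb R}\frac{\rho-g_+(y)}{(y-\omega_0)^2}\,dy\Big/\int_{\mathbb R}\frac{g_-(y)}{(y-\omega_0)^2}\,dy .
\end{equation}
Both integrals are finite and positive. Let $\xi_{\min}$ and $\xi_{\max}$ be the smallest and largest of these numbers. For a single peak, both equal $\xi^*$.

\begin{assum}\label{A}
The platoon of size $n$ uses the terms $\beta_2,\dots,\beta_n$ of a sequence in $\cB$ whose empirical distributions converge weakly to a measure $\mu$ with $\rho>0$.
\end{assum}

The convergence holds for identical drivers, for periodic patterns, and almost surely for independent draws from $\mu$. Write $S_k(\omega)=\log|P_k(\ii\omega)|$. Since $g_\beta(\omega)+\frac12\log(1+\omega^2)$ is continuous on the compact set $\cB\times[0,\infty]$, Assumption~\ref{A} implies
\begin{equation}\label{lln}
\max_{k\le n}\ \sup_{\omega\in\mathbb R}\ |S_k(\omega)-(k-1)g(\omega)|=o(n).
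\end{equation}

\section{Performance Limits of Output Feedback}

Let $\cH=\{a+1,\dots,b\}$, with $1\le a<b\le n$, be a block of vehicles disjoint from $\cJ_n$. In this section only these vehicles are disturbed, so $u=\dot v_1$. On an open-road we delete $s_1$ and $u_0$ from $z$, which can only lower the gain. Then
\[
z=Zd+Yv_1,\qquad v_b=P_bv_1+\lambda Xd .
\]
Here $Z$ is the stable, strictly proper response when the CAV keeps a constant speed. The row $X$ has entries $X_j=P_b/(P_jD_j)$ for $j\in\cH$. The column $Y$ has entries $\gamma_vP_k$, $\gamma_sE_kP_{k-1}$, $\gamma_u\lambda$, and, on a ring-road, $\gamma_s(P_n-1)/\lambda$.

Neither $X$ nor $Y$ vanishes on the axis. By spectral factorization, there are real rational functions $W_o,W_c$, with no finite zeros or poles in $\mathrm{Re}\,\lambda\ge0$, such that $|W_o|=\|X\|$ and $|W_c|=\|Y\|$ on the axis. At infinity they are of order $\lambda^{-2}$ and $\lambda$, respectively. Set
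\[
U=Y/W_c,\qquad V=X/W_o,\qquad \Phi=U^*ZV^* .
\]
The first lemma reduces the lower bound to a scalar problem.

\begin{lem}\label{L1}
Every controller satisfies $\Gamma(K)\ge\inf_{Q\in RH_\infty}\|\Phi-Q\|_\infty$.
\end{lem}

\emph{Proof:} Assume $\Gamma(K)<\infty$, and take $f,h$ as in Fact~\ref{nehari}. The signal $d^\circ=V^*f$ has norm one and satisfies $Xd^\circ=W_of$. For $t_0>0$, define
\[
d_j=d_j^\circ\,\mathbf 1_{t\ge-t_0}\quad(a<j<b),\qquad d_b=D_bW_of-\sum_{a<j<b}D_bX_jd_j .
\]
The functions $D_bW_o$ and $D_bX_j$ belong to $RH_\infty$, and $X_b=1/D_b$. Hence $d$ vanishes before time $-t_0$, it satisfies $Xd=W_of$, and $d\to d^\circ$ in $L_2$ as $t_0\to\infty$.

Relabel time so that the closed loop starts at $-t_0$, and apply $d$. With zero control, vehicles $1,\dots,a$ keep their equilibrium speed, and $v_b=\lambda W_of$ vanishes for $t<0$. All measurements then vanish for $t<0$. By causality and uniqueness, the actual closed loop has $u=v_1=0$ for $t<0$.

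Since $u,v_1\in L_2$, it follows that $W_cv_1\in L_2[0,\infty)$. Thus $\langle Yv_1,Uh\rangle=\langle W_cv_1,h\rangle=0$, and
\[
\Gamma(K)\|d\|_2\ge|\langle z,Uh\rangle|=|\langle Zd,Uh\rangle| .
\]
Letting $t_0\to\infty$ gives $\Gamma(K)\ge|\langle\Phi f,h\rangle|$. Now apply Fact~\ref{nehari}. \carre

The next lemma limits the phase lead of a stable function on an interval where its modulus is not too small.

\begin{lem}\label{L2}
There is an absolute constant $C_0$ with the following property. Let $Q\in RH_\infty$ satisfy $\|Q\|_\infty\le1$, and let $|Q(\ii\omega)|\ge\eta>0$ on $I=[\omega_1-w,\omega_1+w]$. If $\theta$ is a continuous argument of $Q(\ii\omega)$ on $I$, then
\[
\theta(\omega_1+x)-\theta(\omega_1-x)\le C_0\log(1/\eta)\qquad\text{for some }x\in[w/2,w].
\]
\end{lem}

\emph{Proof:} Fix a smooth even function that is supported in $[-1,1]$, equals one on $[-\frac12,\frac12]$, and is nonincreasing on $[0,1]$. Let $\chi$ be its translate and dilate to $I$, and let $L=\log|Q(\ii\,\cdot)|\le0$. By Fact~\ref{bode} and the symmetry of $\Lambda$,
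\[
\int\chi\theta'\le\int\chi\,\Lambda L=\int L\,\Lambda\chi .
\]
Outside $I$ we have $\Lambda\chi\ge0$, so that part of the last integral is nonpositive. The part over $I$ is at most $C_0\log(1/\eta)$, where $C_0=\int_I|\Lambda\chi|$ does not depend on $I$, by scaling. Finally, integration by parts shows that $\int\chi\theta'$ is an average of $\theta(\omega_1+x)-\theta(\omega_1-x)$ over $x\in[w/2,w]$. \carre

We now prove the lower bound. For use in Section V, the parameters are allowed to depend on $n$.

\begin{pro}\label{P}
Let $\mu$ have $\rho>0$, and let $\omega_0\in\Omega$. Consider platoons with parameters in $\cB$, along a sequence $n\to\infty$, such that:
\begin{enumerate}
\item $a=o(n)$ and $b/n\to\xi>\xi(\omega_0)$;
\item $\sup_\omega|S_k(\omega)-(k-1)g(\omega)|=o(n)$ for $k=b$ and $k=n$;
\item $\max_{k\le n}|S_k(\omega_0)-k\rho|=o(n)$;
\item $\|Z(\ii\omega)\|$ attains its maximum at frequencies $\omega_n\to\omega_0$.
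\end{enumerate}
Then $\gamma_n^*\ge(1-C\log^2n/n)\|Z\|_\infty$ for large $n$.
\end{pro}

\emph{Proof:} Write $\bar\gamma=\|Z\|_\infty$ and $\Psi=\lambda W_cW_o/P_b$. The entry of $Z$ from $d_{a+1}$ to $v_n$ shows that $\bar\gamma\ge e^{\rho n-o(n)}$.

\emph{Step 1: $\Phi$ is close to $\Psi$.} Since $|S_k'|\le Cn$, there is a fixed compact interval $I_0\subset(0,\infty)$, centered at $\omega_0$, on which $|S_k-k\rho|\le\rho n/10$ for all $k$ and large $n$. The matrix $Z-\lambda YX/P_b$ is the response obtained by setting $v_1=-\lambda Xd/P_b$. For this choice, (\ref{tf}) gives
\[
v_k=-\sum_{j\in\cH,\ j>k}\frac{P_k}{P_j}\frac{\lambda}{D_j}d_j .
\]
By (\ref{size}), the matrix has norm at most $Cn^2e^{\rho n/5}$ on $I_0$. Since $\lambda YX/P_b=U\Psi V$, we obtain
\begin{equation}\label{rank}
|\Phi-\Psi|+\big|\|Z\|-|\Psi|\big|\le e^{-\rho n/2}\bar\gamma\qquad\text{on }I_0 .
\end{equation}

\emph{Step 2: the peak of $|\Psi|$ is not narrow.} Let $L=\log|\Psi/\lambda|=\log\|Y\|+\log\|X/P_b\|$, as a function of frequency. Every entry $F$ of $Y$ or $X/P_b$ satisfies $(\log|F|)''\ge-Cn$ on $I_0$. For the products this follows from compactness of $\cB$. For $(P_n-1)/\lambda$, write $P_n-1=P_n(1-1/P_n)$ and note that $1/P_n$ and its first two derivatives are exponentially small. The logarithm of a sum of exponentials of convex functions is convex. Consequently,
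\begin{equation}\label{semi}
L''\ge-Cn\quad\text{and}\quad(\log|\Psi|)''\ge-Cn\qquad\text{on }I_0 .
\end{equation}
Put $l=\log(|\Psi|/\bar\gamma)$. By (\ref{rank}), $l\le e^{-\rho n/2}$ on $I_0$ and $l(\omega_n)\ge-2e^{-\rho n/2}$. Hence, whenever $\omega_n\pm x\in I_0$,
\begin{equation}\label{flat}
l(\omega_n+x)\ge2l(\omega_n)-l(\omega_n-x)-Cnx^2\ge-Cnx^2-5e^{-\rho n/2}.
\end{equation}

\emph{Step 3: the phase of $\Psi$ increases rapidly.} At every frequency, $\|Y\|\ge\gamma_v\max(1,|P_n|)$, and $\|X/P_b\|$ is at least the larger of $|P_{a+1}D_{a+1}|^{-1}$ and $|P_bD_b|^{-1}$. Also $S_{a+1}\le Ca$. Conditions 1 and 2 therefore give, uniformly in $y\in\mathbb R$,
\[
L(y)\ge n\big(g_+(y)+\xi g_-(y)\big)-o(n)\log(2+|y|).
\]
If $|\omega-\omega_n|\le n^{-1/2}$, conditions 3 and 4 give $L(\omega)\le\rho n+o(n)$.

Let $\varphi$ be a continuous argument of $\Psi$ on $I_0$. Fact~\ref{bode} holds with equality for $\Psi/\lambda$, so $\varphi'=\Lambda L$. Split this integral at $|y-\omega|=\varepsilon$, and use (\ref{semi}) for the inner part. For each fixed small $\varepsilon$, uniformly in $|\omega-\omega_n|\le n^{-1/2}$,
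\[
\frac{\pi\varphi'(\omega)}{n}\ge-C\varepsilon+\int_{|y-\omega_0|>\varepsilon}\frac{g_+(y)+\xi g_-(y)-\rho}{(y-\omega_0)^2}\,dy-o(1).
\]
As $\varepsilon\to0$, the integral tends to a positive number, because $\xi>\xi(\omega_0)$. Thus there is $c_0>0$ such that $\varphi'(\omega)\ge c_0n$ for $|\omega-\omega_n|\le n^{-1/2}$ and large $n$.

\emph{Step 4: no stable function can follow this phase.} Let $w=2C_0\log n/(c_0n)$ and $I=[\omega_n-w,\omega_n+w]$. Let $\eta=C_1\log^2n/n$. If $C_1$ is large enough, (\ref{rank}) and (\ref{flat}) give $|\Psi|\ge(1-\eta)\bar\gamma$ and $|\Phi-\Psi|\le\eta\bar\gamma$ on $I$.

Suppose that $\|\Phi-Q\|_\infty\le(1-3\eta)\bar\gamma$ for some $Q\in RH_\infty$. Then $\|Q\|_\infty\le2\bar\gamma$, and $|\Psi-Q|\le|\Psi|-\eta\bar\gamma$ on $I$. It follows that $|Q|\ge\eta\bar\gamma$ and $\mathrm{Re}(Q/\Psi)>0$ on $I$. For every $x\in[w/2,w]$, the argument $\theta$ of $Q$ therefore satisfies
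\[
\theta(\omega_n+x)-\theta(\omega_n-x)\ge c_0nw-\pi=2C_0\log n-\pi .
\]
Lemma~\ref{L2}, applied to $Q/(2\bar\gamma)$, bounds one of these differences by $C_0\log(2/\eta)\le C_0\log n$. This is a contradiction for large $n$. Lemma~\ref{L1} now gives $\gamma_n^*\ge(1-3\eta)\bar\gamma$. \carre

\section{Controller Synthesis: Without Uncertainties}

\subsection{A Static Controller}

Fix $a\ge1$, and suppose that $\{1,\dots,a\}\subset\cJ_n$. Consider the static law
\begin{equation}\label{static}
\Ks:\qquad u=-\sum_{k=1}^ac_k\kappa^kv_k,\qquad\kappa=n^3 .
\end{equation}
Its purpose is to hold vehicle $a$ at the equilibrium speed. For $a=1$ it is ordinary cruise control. Let $Z$ be the matrix of Section III for the block $\{a+1,\dots,b\}$, and put
\[
M_n=\max_{1\le j\le k\le n}\|P_k/P_j\|_\infty,\qquad M_n'=\max_{b\le j\le k\le n}\|P_k/P_j\|_\infty .
\]

\begin{lem}\label{L3}
There are $c_1,\dots,c_a>0$ and $C$, depending only on $a$, $\cB$, and the weights, such that for all large $n$ and all parameters in $\cB$, the law (\ref{static}) is stabilizing and
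\[
\|Z\|_\infty\le\Gamma(\Ks)\le\|Z\|_\infty+C\big(M_n/n+n^2M_n'+n^{3a+2}\big).
\]
\end{lem}

\emph{Proof:} Let $B_1=1$ and $B_k=\beta_{23}\cdots\beta_{k3}$. Define $p_0=1$ and $p_k(\zeta)=\zeta p_{k-1}(\zeta)+c_kB_k$. If $p_{k-1}$ is Hurwitz, then so is $p_k$ for small $c_k>0$, because the simple root at zero moves to the left. By compactness, we can choose $c_1,\dots,c_a$ in turn so that $p_a$ is Hurwitz for all parameters in $\cB$.

Put $F_j=\lambda+\sum_{k\le j}c_k\kappa^kP_k$ and $\sigma=1+|\lambda|$. On $\mathrm{Re}\,\lambda\ge0$ we have $c\le|P_k|\sigma^{k-1}\le C$ for $k\le a$. We claim that there, for large $\kappa$,
\begin{equation}\label{F}
|F_j|\le C(\sigma+\kappa)^j\sigma^{1-j},\qquad|F_a|\ge c(\sigma+\kappa)^a\sigma^{1-a}.
\end{equation}
The first bound is immediate. For the second, fix a small $\varepsilon>0$. If $|\lambda|\le\varepsilon\kappa$, the last term of $F_a$ dominates the others. If $|\lambda|\ge\varepsilon\kappa$, then $P_k=B_k\lambda^{1-k}(1+O(1/\kappa))$, so
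\[
\lambda^{a-1}F_a=\kappa^ap_a(\lambda/\kappa)+O\big((|\lambda|+\kappa)^a/\kappa\big).
\]
The claim follows because $|p_a(\zeta)|\ge c(1+|\zeta|)^a$ for $\mathrm{Re}\,\zeta\ge0$.

The closed-loop characteristic polynomial of the states other than $s_1$ is $F_aD_2\cdots D_n$, which proves stability. By (\ref{tf}),
\[
v_a=\frac{P_a}{F_a}d_1+\sum_{j=2}^a\frac{P_a}{P_j}\frac{\lambda}{D_j}\frac{F_{j-1}}{F_a}d_j .
\]
By (\ref{F}), the coefficient of $d_j$ is at most $C(\sigma+\kappa)^{j-1-a}\le C/\kappa$. The maps from $d_1,\dots,d_a$ to $v_k$, for $k\ge a$, are thus bounded by $CM_n/\kappa$. Those to $v_1,\dots,v_{a-1}$ and to $u=\lambda v_1-d_1$ are bounded by $C\kappa^a$, since $|F_a|\ge c(\sigma+\kappa)$. By (\ref{size}), these disturbances contribute at most $Cn^2(M_n/\kappa+\kappa^a)$.

The other disturbances do not affect $v_1,\dots,v_a$. Those in $\{a+1,\dots,b\}$ have exactly the response $Z$, and those behind vehicle $b$ contribute at most $Cn^2M_n'$. \carre

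\begin{theo}\label{T1}
Let Assumption~\ref{A} hold, on a ring-road or an open-road. Fix $a\ge1$ and $\xi$ with $\xi_{\max}<\xi\le1$. Suppose that $\cJ_n$ contains $1,\dots,a$ and contains no $k$ with $a<k\le\xi n$. Then, for large $n$,
\begin{equation}\label{main}
\Big(1-C\frac{\log^2n}{n}\Big)\Gamma(\Ks)\le\gamma_n^*\le\Gamma(\Ks)=e^{\rho n+o(n)}.
\end{equation}
\end{theo}

\emph{Proof:} Take $b=\lfloor\xi n\rfloor$. By (\ref{lln}), $M_n=e^{\rho n+o(n)}$ and $M_n'\le e^{(1-\xi)\rho n+o(n)}$. Thus $M_n$ is attained with $j<b$ and $k>a$, at a frequency in a fixed compact subset of $(0,\infty)$. If $j\le a$, replacing $j$ by $a+1$ loses only a bounded factor. The entry of $Z$ from $d_j$ to $v_k$, together with (\ref{size}), gives $cM_n\le\|Z\|_\infty\le Cn^2M_n$. Lemma~\ref{L3} then yields
\begin{equation}\label{rate}
\Gamma(\Ks)=\big(1+O(1/n)\big)\|Z\|_\infty=e^{\rho n+o(n)}.
\end{equation}

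By (\ref{size}) and (\ref{lln}), $\|Z(\ii\omega)\|\le e^{ng_+(\omega)+o(n)}$ uniformly in $\omega$. Hence the positive peak frequencies of $Z$ approach $\Omega$. Every subsequence therefore has a further subsequence to which Proposition~\ref{P} applies. It follows that $(1-\gamma_n^*/\|Z\|_\infty)\,n/\log^2n$ is bounded above, which proves (\ref{main}). \carre

The derivation of (\ref{rate}) did not use $\xi>\xi_{\max}$. So $\Gamma(\Ks)=e^{\rho n+o(n)}$ holds under Assumption~\ref{A} alone.

\subsection{A Dynamic Controller with One Link}

We next show that the distance in Theorem~\ref{T1} cannot be reduced when the peak is unique.

\begin{theo}\label{T2}
Let Assumption~\ref{A} hold, on a ring-road or an open-road. Suppose that $\cJ_n$ contains a vehicle $\ell=\ell_n$ with $\ell_n/n\to\xi\in(0,\xi_{\min})$. Then there is $c>0$ such that, for large $n$, some stabilizing, finite-dimensional, linear time-invariant controller achieves
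\[
\Gamma(K)\le e^{(\rho-c)n}.
\]
It measures only $v_1$ and $v_\ell$, and it uses the exact parameters $\beta_2,\dots,\beta_\ell$. On a ring-road with $\xi_{\min}>1$, the same conclusion holds with $\ell=n$ and the measurements $s_1,v_1$ alone.
\end{theo}

\emph{Proof:} Let $R\in RH_\infty$ have relative degree at least three, let $\kappa=e^{\rho n}$, and apply
\[
u=-\kappa v_1-(\lambda+\kappa)R\,(v_\ell-P_\ell v_1).
\]
Here $P_\ell v_1$ is produced by a copy of the driver models. The difference between the true and copied states does not depend on $u$, so the closed loop is a cascade of stable systems. For the last assertion, substitute $v_n=v_1+\lambda s_1$, which leaves the controller proper. With $T=RP_\ell$, (\ref{tf}) becomes
\[
v_k=\frac{P_k}{\lambda+\kappa}d_1+\sum_{j=2}^{\ell}\frac{P_k}{P_j}\big(\mathbf 1_{j\le k}-T\big)\frac{\lambda}{D_j}d_j+\sum_{\ell<j\le k}\frac{P_k}{P_j}\frac{\lambda}{D_j}d_j ,
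\]
and $u=\lambda v_1-d_1$. By (\ref{lln}), the coefficient of $d_1$ is at most $e^{o(n)}$, and those in the last sum are at most $e^{(1-\xi)\rho n+o(n)}$. In view of (\ref{size}) and (\ref{lln}), it suffices to achieve, on the axis,
\begin{equation}\label{need}
|1-T|\,e^{ng_+}\le e^{(\rho-c)n},\qquad|T|\,e^{(\ell-1)g_-}\le e^{(\rho-c)n}.
\end{equation}

Fix $\xi'\in(\xi,\xi_{\min})$. Let $\psi$ be the Poisson integral of $\rho-g_+-\xi'g_-$ in the right half-plane, and let $W$ be analytic there with $|W|=e^\psi$. The boundary function is locally Lipschitz, so $W$ is continuous up to the axis. Comparison of Poisson integrals gives $|W(\lambda)|\le C|1+\lambda|^{-\xi'}$.

Near each point $\pm\ii\omega_0$ with $\omega_0\in\Omega$, the boundary function equals $\rho-g$. It is real analytic, so $\psi$ and $W$ extend across the axis there. It is also positive except at the point itself, where the inward derivative of $\psi$ is
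\[
\frac1\pi\int_{\mathbb R}\frac{\rho-g_+(y)-\xi'g_-(y)}{(y-\omega_0)^2}\,dy>0 .
\]
Hence $\psi>0$ on a small closed right half-disc about the point, except at its center. Choose disjoint small discs about these points, with $g>0$ on their vertical diameters, and let $\mathcal D$ be their union. On each boundary circle choose a counterclockwise arc that extends slightly beyond the right semicircle at both ends. We can arrange that $\psi\ge3\varepsilon$ on the union $\mathcal C$ of these arcs, for some $\varepsilon>0$.

For $\mathrm{Re}\,\lambda\ge0$, define
\[
T_0(\lambda)=\mathbf 1_{\mathcal D}(\lambda)-\frac{W(\lambda)^n}{2\pi\ii}\int_{\mathcal C}\frac{W(\zeta)^{-n}}{\zeta-\lambda}\,d\zeta .
\]
By the Plemelj formula, the jumps of the two terms across $\mathcal C$ cancel. Thus $T_0$ is analytic in the right half-plane and continuous up to the axis. The density $W^{-n}$ and its derivative are $O(ne^{-3\varepsilon n})$, and the endpoints of the arcs lie in the open left half-plane. The Cauchy integral is therefore $O(ne^{-3\varepsilon n})$ uniformly on $\mathrm{Re}\,\lambda\ge0$. On the axis, for large $n$,
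\[
|T_0-\mathbf 1_{\mathcal D}|\le e^{n(\rho-2\varepsilon-g_+-\xi'g_-)} .
\]
Outside $\mathcal D$, the function $g_+$ is bounded away from $\rho$, while inside $\mathcal D$ we have $g_-=0$. Hence $T_0$ satisfies (\ref{need}) for some $c>0$.

It remains to make the controller rational. For large $n$ we have $\xi'n>\ell+2$, so $(1+\lambda)^3T_0/P_\ell$ tends to zero at infinity in the closed right half-plane. It is thus a uniform limit of polynomials in $(\lambda-1)/(\lambda+1)$. Dividing such a polynomial by $(1+\lambda)^3$ gives $R$. For fixed $n$, the weights $|P_\ell|e^{ng_+}$ and $|P_\ell|e^{(\ell-1)g_-}$ are bounded, so a close approximation preserves (\ref{need}) with $c/2$ in place of $c$. Replacing $R(\lambda)$ by $\frac12\big(R(\lambda)+\overline{R(\bar\lambda)}\big)$ makes its coefficients real and preserves (\ref{need}) by convexity. \carre

\begin{rem}
Proposition~\ref{P} allows $a=o(n)$. Hence, in Theorem~\ref{T1}, adding arbitrary links within distance $o(n)$ behind the CAV still leaves $\gamma_n^*=e^{\rho n+o(n)}$. All the topologies in Theorems~\ref{T1} and~\ref{T2} are detectable by \cite{mbk}, although their optimal gains differ exponentially.
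\end{rem}

\section{Controller Synthesis: With Uncertainties}

We now take the local topology used in \cite{mbk},
\begin{equation}\label{local}
\cJ_n=\{1,\dots,a\}\cup\{n-m+1,\dots,n\},\qquad a\ge1,\ m\ge0\ \text{fixed}.
\end{equation}
On a ring-road, the CAV then hears $a-1$ vehicles behind and $m$ vehicles ahead. Driver $k$ is string stable, meaning that $\|G_k\|_\infty\le1$, exactly when $\beta_{k1}\le\frac12(\beta_{k2}^2-\beta_{k3}^2)$. We allow twice this limit:
\begin{equation}\label{class}
p\le q^2-r^2\qquad\text{for all }(p,q,r)\in\cB .
\end{equation}

\begin{lem}\label{L4}
If (\ref{class}) holds, then $\xi_{\max}<1$ for every probability measure $\mu$ on $\cB$ with $\rho>0$.
\end{lem}

\emph{Proof:} See the Appendix.

\begin{theo}\label{T3}
Assume (\ref{local}) and (\ref{class}), on a ring-road or an open-road.
\begin{enumerate}
\item The estimate (\ref{main}) holds for every driver sequence that satisfies Assumption~\ref{A}. The controller $\Ks$ is the same for all of them.
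\item Suppose that $\bar\rho=\max_{\beta\in\cB}\log\|G_\beta\|_\infty>0$, and let $\bar\Gamma_n=\sup_\beta\Gamma(\Ks)$, where $\sup_\beta$ runs over all $\beta_2,\dots,\beta_n\in\cB$. Then $\bar\Gamma_n=e^{\bar\rho n+O(\log n)}$ and, for large $n$,
\[
\Big(1-C\frac{\log^2n}{n}\Big)\bar\Gamma_n\le\sup_\beta\inf_K\Gamma(K)\le\inf_K\sup_\beta\Gamma(K)\le\bar\Gamma_n .
\]
\end{enumerate}
\end{theo}

\emph{Proof:} For the first statement, use Lemma~\ref{L4} and apply Theorem~\ref{T1} with any $\xi\in(\xi_{\max},1)$.

For the second, take $b=n-m$. For each $n$, choose parameters that maximize $\|Z\|_\infty$. Let $\bar\gamma$ be the maximum, and let $\omega_n\ge0$ be a peak frequency. Identical drivers with gain $e^{\bar\rho}$ show that $\bar\gamma\ge ce^{\bar\rho n}$. For all parameters, $M_n\le e^{\bar\rho n}$ and $M_n'\le C$. Hence Lemma~\ref{L3} and (\ref{size}) give
\[
\bar\Gamma_n=\big(1+O(1/n)\big)\bar\gamma=e^{\bar\rho n+O(\log n)} .
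\]

By (\ref{size}), there are $j\le k$ with $S_k(\omega_n)-S_j(\omega_n)\ge\bar\rho n-C\log n$. Each driver contributes at most $\bar\rho$ to this difference. Thus $k-j\ge n-C\log n$, the frequencies $\omega_n$ stay in a compact subset of $(0,\infty)$, and
\[
\sum_{k=2}^n\big(\bar\rho-g_{\beta_k}(\omega_n)\big)=O(\log n),
\]
where every term is nonnegative.

From any subsequence, extract one along which $\omega_n\to\omega_0$ and the empirical distributions converge to some $\mu$. Then $g(\omega_0)=\bar\rho=\rho$, and conditions 3 and 4 of Proposition~\ref{P} hold. Condition 2 holds by the argument for (\ref{lln}), because $n-b$ is fixed. Condition 1 holds with $\xi=1$, by Lemma~\ref{L4}. As in Theorem~\ref{T1}, the chosen platoons therefore satisfy $\gamma_n^*\ge(1-C\log^2n/n)\bar\gamma$. This is the first inequality, and the other two are immediate. \carre

\begin{rem}
The lower bounds apply to the dynamic controllers of \cite{mbk} and to adaptive controllers. Under the hypotheses of Theorem~\ref{T3}, even exact knowledge of all drivers gives a relative improvement that tends to zero.
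\end{rem}

\section{Example}

In the optimal velocity model, a driver has parameters $(\alpha\mathcal V',\alpha+\vartheta,\vartheta)$. Here $\alpha$ and $\vartheta$ are sensitivities, and $\mathcal V'$ is the slope of the desired-speed function at equilibrium. Condition (\ref{class}) reads $\mathcal V'\le\alpha+2\vartheta$. The simulations in \cite{mbk} use $\alpha\in[0.5,0.7]$, $\vartheta\in[0.8,1]$, and desired-speed functions whose slope is at most $3\pi/5$. Since $3\pi/5<2.1$, their whole uncertainty set satisfies (\ref{class}).

Their nominal driver at $15\,\mathrm{m/s}$ has $\alpha=0.6$, $\vartheta=0.9$, and $\mathcal V'=\pi/2$. This driver is string unstable, with a single peak at $\omega_0\approx0.45\,\mathrm{rad/s}$ and $\rho\approx0.024$. Approximate quadrature of (\ref{xi}) gives $\xi^*\approx0.15$. In a sufficiently long platoon of these drivers, links to all of the rear $80\%$ of the vehicles thus bring a vanishing relative benefit over cruise control. One link at a tenth of the platoon length lowers the exponential growth rate. These statements are asymptotic and make no claim about the $20$-vehicle experiments of \cite{mbk}.

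\section{Conclusion}

For long, string-unstable linearized platoons with a single peak frequency, the value of communication is governed by the critical fraction (\ref{xi}). If all links other than those to a fixed number of immediate followers lie beyond a larger fraction, holding one vehicle at constant speed is asymptotically $H_\infty$ optimal among all causal controllers. One link at a smaller positive fraction allows an exponential improvement when the model is known. With a fixed range and drivers satisfying (\ref{class}), the static law also solves the robust problem asymptotically. Our constructions use high gains and do not address saturation or collision constraints. The borderline case $\xi=\xi^*$ and the nonlinear dynamics of large waves are not treated here.

\appendix

\emph{Proof of Lemma~\ref{L4}:} Let $\omega_0\in\Omega$. Replacing $(p,q,r)$ by $(p/\omega_0^2,q/\omega_0,r/\omega_0)$ preserves (\ref{xi}) and (\ref{class}), so we may take $\omega_0=1$. Put
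\[
k(y)=\frac1{(y-1)^2}+\frac1{(y+1)^2}=\frac{2(y^2+1)}{(y^2-1)^2}.
\]
We must show that
\[
J=\int_0^\infty(\rho-g_+-g_-)k\,dy=2\int_0^\infty(\rho-g_+)k\,dy-\int_0^\infty(\rho-g)k\,dy
\]
is negative.

\emph{Reduction to one driver.} For $\beta=(p,q,r)$, write
\[
\delta=2p+r^2-q^2\le p,\qquad N=p^2+r^2,\qquad D=(p-1)^2+q^2=N+1-\delta .
\]
By Fact~\ref{bode}, the last integral in $J$ equals $\pi\int\tau\,d\mu$, where $\tau=q(p+1)/D-pr/N$ is the group delay of $G_\beta$ at frequency one. With $x=y^2$, the function
\[
h(x)=|G_\beta(\ii y)|^{-2}=1+\frac{x(x-\delta)}{p^2+r^2x}
\]
satisfies $h(1)=D/N$ and
\[
h(x)=h(1)+h'(1)(x-1)+\frac{p^2(p^2+r^2\delta)}{N^2(p^2+r^2x)}(x-1)^2 .
\]
Use $g_\beta(1)-g_\beta(y)\le(h(x)-h(1))/(2h(1))$ and average over $\mu$. The linear term disappears because $g'(1)=0$. We obtain
\[
\rho-g(y)\le A(y^2-1)^2,\qquad A=\int\frac{(p^2+r^2\delta)_+}{2DN}\,d\mu .
\]
Let $y_0=(1+\sqrt{17})/4$. Then $\int_{y_0}^\infty k\,dy=2y_0/(y_0^2-1)=4$, and $\int_0^{y_0}2(y^2+1)\,dy<4$. Bound $\rho-g_+$ by $\rho-g$ below $y_0$ and by $\rho$ above $y_0$. This gives $J\le8A+8\rho-\pi\int\tau\,d\mu$. Since $\rho=\frac12\int\log(N/D)\,d\mu$, we have $J\le\int(\Delta/D)\,d\mu$, where
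\[
\Delta=\frac{4(p^2+r^2\delta)_+}{N}+4D\log\frac ND+\pi D\frac{pr}{N}-\pi q(p+1).
\]
It suffices to prove that $\Delta<0$ whenever $\delta\le p$. Note that $pr/N\le\frac12$.

\emph{Small $p$ and $r$.} If $p<\frac1{10}$ and $r<\frac13$, then $N<\frac18$ and $D>N+0.9$, so $D/N>e^2$. Hence $\Delta\le4-D(8-\pi/2)<0$.

\emph{The remaining cases.} The inequality $\log(N/D)\le(\delta-1)/D$ gives
\[
\Delta\le\frac{4(p^2+r^2\delta)_+}{N}+\Big(4-\frac{\pi pr}{N}\Big)(\delta-1)-\pi\big(p(q-r)+q\big).
\]
For fixed $p$ and $r$, the right side increases with $\delta$, because $q$ decreases. We may therefore evaluate it at $\delta=p$, that is, at $q^2=r^2+p$. With $\alpha=q-r$ and $\nu=r/p$, it becomes
\[
4p+(p-1)f(\nu)-\pi B,\qquad f(\nu)=\frac{4\nu^2-\pi\nu}{1+\nu^2},\qquad B=p\alpha+q=\alpha\Big(p+\frac12\Big)+\frac{p}{2\alpha}.
\]
Here $f\ge-\pi^2/16>-\frac58$, and $B\ge\sqrt{p(2p+1)}$ by the arithmetic--geometric mean inequality. There are four cases.
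\begin{enumerate}
\item If $p<\frac1{10}$ and $r\ge\frac13$, then $4p+\frac58(1-p)<1<\pi r<\pi B$.
\item If $\frac1{10}\le p\le1$, then $4p+\frac58(1-p)<\pi\sqrt{p(2p+1)}$. Indeed, this holds at both endpoints, and the right side is concave.
\item If $p\ge1$ and $\nu\le\pi/4$, then $f\le0$ and $4p<\pi\sqrt2\,p<\pi B$.
\item If $p\ge1$ and $\nu>\pi/4$, then $f>0$ and $1/(2\alpha)=(q+r)/(2p)>\nu>1/\sqrt2$. The function $x+1/(2x)$ increases for $x\ge1/\sqrt2$, so $B>p\big(\nu+1/(2\nu)\big)$. It remains to check that $4+f(\nu)\le\pi\big(\nu+1/(2\nu)\big)$, or equivalently
\[
16\nu^3+8\nu\le\pi(2\nu^4+5\nu^2+1).
\]
This follows from $16\nu^3\le2\pi\nu^4+32\nu^2/\pi$, $8\nu\le\pi+16\nu^2/\pi$, and $48<5\pi^2$.
\end{enumerate}
Thus $\Delta<0$ in every case, and $J<0$. \carre

\end{document}
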